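# THE POINTWISE PRICE OF TUNING A FILTER BY THE PERIODOGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the value of a signal at a point, in white noise of intensity $\epsilon$, using a bounded nondegenerate basis such as the trigonometric one. The filters considered depend arbitrarily on the moduli of the observed Fourier coefficients and are polynomials of degree at most $d$ in their signs. Wiener filters tuned by marginal likelihood have $d=1$. For each fixed odd $d$, among such filters with a nearly parametric risk at the zero signal, we find the exact asymptotics of the minimax quadratic risk over a Sobolev ellipsoid of smoothness $\beta>1/2$. It is $d^{-2}$ times a squared $\ell_4$-modulus of continuity and has order $(\epsilon^4\log(1/\epsilon))^{(2\beta-1)/(4\beta+1)}$. One filter attains it on all ellipsoids simultaneously. If a filter of fixed degree is instead required to mimic the oracle Wiener filter for every power-law Gaussian signal, its best possible maximal risk is $\epsilon^{(4\beta-2)/(2\beta+1)+o(1)}$. The filter of Babenko and Belitser attains this exponent.

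*2020 Mathematics Subject Classification.* Primary 62G05, 62M20; Secondary 62C12, 62C20.

*Key words and phrases.* Bayesian oracle, Bernstein inequality, exact constant, pointwise adaptation, Wiener filter.

## 1. Introduction

Let a signal $f\in L_2[0,1]$ be observed in white noise, $dX(t)=f(t)dt+\epsilon\,dW(t)$. In an orthonormal basis $\{\phi_i\}$ the observations become
$$X_i=\theta_i+\epsilon\xi_i,\qquad i\in\mathbb N,\tag{1}$$
with independent standard normal $\xi_i$. We want to estimate $f(t_0)=\sum_i\theta_i\phi_i(t_0)$ under quadratic loss as $\epsilon\to0$. Throughout, the numbers $|\phi_i(t_0)|$ are bounded and their averages stay away from zero.

There are two standard ways to give the signal a smoothness $\beta>1/2$. One may draw the $\theta_i$ independently from $\mathcal N(0,i^{-2\beta})$, or one may fix $\theta$ in the ellipsoid $\sum i^{2\beta}\theta_i^2\le Q$. For known $\beta$, the Wiener filter has the optimal rate $\epsilon^{(2\beta-1)/\beta}$ in both problems; see Li and Zhao (2002) and Babenko and Belitser (2011, Theorem 2.1). For unknown $\beta$, the second problem carries a logarithmic penalty (Lepski (1990)), whose sharp constant was found by Tsybakov (1998). The first carries none: Babenko and Belitser (2011) estimate $\beta$ by marginal likelihood and come within a factor $4+o(1)$ of the oracle Wiener filter.

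It is natural to ask how much of the minimax property of the Wiener filter survives such an adaptation. Negative results are available for particular procedures. Arbel, Gayraud and Rousseau (2013) proved that the posterior mean for a certain sieve prior loses a power of $\epsilon$ at a point. Knapik, Szabó, van der Vaart and van Zanten (2016, Section 2.3 of the arXiv version) considered lowering the estimated smoothness by $1/2$ and conjectured that the rate remains suboptimal; see also Szabó (2015). Cai, Low and Zhao (2007) showed that, for arbitrary estimators, global optimality costs at least a logarithm locally. These results leave open whether a better tuning rule, a richer family of spectra or a nonlinear correction could reduce the loss to a logarithm.

In this note we answer the question for all filters of bounded *degree*. A filter has degree at most $d$ if, for fixed $(|X_i|)_{i\in\mathbb N}$, it is a polynomial of degree at most $d$ in the signs of the $X_i$. Degree one already covers every filter whose gains are computed from the periodogram. Degree $d$ covers Volterra filters of order $d$ whose kernels are computed from it. Up to factors $\epsilon^{o(1)}$, the best maximal risks over the ellipsoid are
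$$(\epsilon^2)^{\frac{2\beta-1}{2\beta}},\qquad(\epsilon^2)^{\frac{2\beta-1}{2\beta+1/2}},\qquad(\epsilon^2)^{\frac{2\beta-1}{2\beta+1}}.$$
The first is the classical rate for unrestricted estimators. The second holds for filters of fixed degree with a nearly parametric risk at zero, a property forced by adaptation to all smoothness levels. For it we determine the logarithmic factor and the exact constant, and we show that an odd degree $d$ improves on degree one by exactly the factor $d^2$ (Section 3). The third holds for filters of fixed degree that mimic the oracle Wiener filter. Here we determine the exponent and show that the filter of Babenko and Belitser attains it (Section 4).

Several ingredients are borrowed. Trading the risk at one signal against the risk at another goes back to Lepski (1990) and Brown and Low (1996). Random signs and the exponent $4\beta+1$ are familiar from signal detection and quadratic functionals; see Ingster and Suslina (2003) and Efromovich and Low (1996). Our modulus is that of Donoho and Liu (1991), with $\ell_4$ in place of $\ell_2$. Reducing a polynomial in many signs to one variable and bounding its derivative is the method of Nisan and Szegedy (1994).

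## 2. Preliminaries

Write $\phi_i=\phi_i(t_0)$ and $\lambda=\log(1/\epsilon)$. All results below are proved under the assumption
$$A=\sup_i|\phi_i|<\infty,\qquad\liminf_{n\to\infty}\frac1n\sum_{i\le n}|\phi_i|>0.\tag{2}$$

*Remark 2.1.* The trigonometric and Walsh bases satisfy (2) at every point. Wavelet bases do not, and for them coordinatewise procedures can adapt; see Hoffmann, Rousseau and Schmidt-Hieber (2015).

Let $P_\theta$ be the law of $X$ in (1). For $\theta\in\ell_2$ these laws are mutually equivalent. For $\beta>1/2$, $Q>0$ and an estimator $T$, put
$$\Theta_\beta(Q)=\Big\{\theta:\sum_i i^{2\beta}\theta_i^2\le Q\Big\},\quad R_\theta(T)=E_\theta\Big(T-\sum_i\phi_i\theta_i\Big)^2,\quad R^*_{\beta,Q}(T)=\sup_{\theta\in\Theta_\beta(Q)}R_\theta(T).$$
The norm $\|\cdot\|$ is Euclidean. Positive constants $c,C$ may change from line to line and do not depend on $\epsilon$ or $\theta$. By the Cauchy–Schwarz inequality,
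$$\sum_{i>M}|\phi_i\theta_i|\le CM^{1/2-\beta},\qquad\theta\in\Theta_\beta(Q),\ M\ge1.\tag{3}$$
We also use the following inequality for real square summable weights $v_i$:
$$P\Big\{\sum_iv_i(\xi_i^2-1)>2\|v\|\sqrt x+2x\sup_i|v_i|\Big\}\le e^{-x},\qquad x\ge0.\tag{4}$$
For nonnegative weights this is Lemma 1 of Laurent and Massart (2000). Their proof applies to weights of either sign, since $\log Ee^{s(\xi_1^2-1)}\le s^2/(1-2|s|)$ for $|s|<1/2$.

Let $|X|=(|X_i|)_{i\in\mathbb N}$ and $\sigma_i=\operatorname{sign}X_i$. Under $P_0$, the signs are independent, uniform and independent of $|X|$. We say that $T$ has *degree at most $d$* if
$$T=\sum_{\alpha\subset\mathbb N,\ |\alpha|\le d}g_\alpha(|X|)\prod_{i\in\alpha}\sigma_i,\qquad\sum_\alpha g_\alpha^2<\infty\quad P_0\text{-a.s.},\tag{5}$$
where the series converges in mean square given $|X|$. The measurable functions $g_\alpha$ are arbitrary. We write $g_i$ for $g_{\{i\}}$.

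*Remark 2.2.* Every almost surely convergent filter $\sum_i\phi_iw_i(|X|)X_i$ has degree at most one. Examples are thresholding rules, blockwise Stein rules, and Wiener filters tuned by marginal likelihood or by unbiased estimation of the $\ell_2$-risk. Another example is the posterior mean for any prior that is invariant under sign changes of the coordinates and satisfies $E\sum|\theta_i|<\infty$. Indeed, $E(\theta_i|X)$ is then odd in $X_i$ and even in the other observations.

The exact risk will be expressed through the modulus
$$\omega(\rho)=\omega_{\beta,Q}(\rho)=\sup\Big\{\sum_i|\phi_i\theta_i|:\ \theta\in\Theta_\beta(Q),\ \|\theta\|_4\le\rho\Big\}.\tag{6}$$
From now on $\kappa=4/(4\beta+1)$.

**Lemma 2.1.** *Let $\rho\to0$ and $M=\rho^{-\kappa}$. Then $\omega(\rho)\asymp M^{1/2-\beta}=M^{3/4}\rho$, and every $\theta$ admitted in (6) satisfies $\|\theta\|^2\le(1+Q)M^{-2\beta}$. If $|\phi_i|=1$ for all $i$, then*
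$$\omega^2(\rho)\sim c_\beta^{\frac{6\beta}{4\beta+1}}\Big(\frac{(4\beta+1)Q}3\Big)^{\frac3{4\beta+1}}\Big(\frac{(4\beta+1)\rho^4}{4\beta-2}\Big)^{\frac{2\beta-1}{4\beta+1}},$$
*where $c_\beta=\frac13\mathrm B\big(\frac{2\beta-1}{6\beta},\frac{2\beta+1}{2\beta}\big)$ and $\mathrm B$ is the beta function.*

*Proof.* For both upper bounds, split the sum at $M$. Use Hölder's inequality for $i\le M$ and the ellipsoid constraint for $i>M$. For the lower bound, take $\theta_i=\min(1,\sqrt Q)M^{-\beta-1/2}$ for $i\le M$ and zero otherwise, and use (2).

Now let $|\phi_i|=1$, and let $\psi(x)>0$ solve $\psi^3+x^{2\beta}\psi=1$. This function is decreasing and at most $\min(1,x^{-2\beta})$. Integrating its inverse $((1-\psi^3)/\psi)^{1/(2\beta)}$ against $d\psi$ and $4\psi^3d\psi$ gives the first two identities below, and the equation for $\psi$ gives the third:
$$\int_0^\infty\psi=c_\beta,\qquad\int_0^\infty\psi^4=\frac{4\beta-2}{4\beta+1}c_\beta,\qquad\int_0^\infty x^{2\beta}\psi^2=\frac{3c_\beta}{4\beta+1}.$$
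Choose $b,n>0$ with $b^4n\int\psi^4=\rho^4$ and $b^2n^{2\beta+1}\int x^{2\beta}\psi^2=Q$, so that $n\to\infty$. Put $\psi_i=\psi(i/n)$ and $\theta_i^*=b\psi_i$. Then $\theta^*$ meets both constraints in (6) with asymptotic equality. If neither the $\ell_4$-norm nor the Sobolev norm of $\theta$ exceeds that of $\theta^*$, Hölder's inequality gives
$$\sum|\theta_i|=\sum|\theta_i|\big(\psi_i^3+(i/n)^{2\beta}\psi_i\big)\le b\sum\big(\psi_i^4+(i/n)^{2\beta}\psi_i^2\big)=\sum\theta_i^*.$$
By homogeneity $\omega(\rho)\sim bnc_\beta$, which is the stated formula. □

Put $Y_i=X_i/\epsilon$, $a_i=\theta_i/\epsilon$ and $m_i=\tanh(a_i|Y_i|)$. Under $P_\theta$ and given $|X|$, the signs $\sigma_i$ are independent with means $m_i$. The law of $|X|$ does not depend on the signs of the $\theta_i$. For finitely supported $\theta$, its density with respect to the law of $|X|$ under $P_0$ is
$$\Lambda=\prod_ie^{-a_i^2/2}\cosh(a_iY_i).$$

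**Lemma 2.2.** *We have $E_\theta m_i^2\le a_i^2$. If $\theta$ is finitely supported and $u=\sum a_i^4$, then $E_\theta\log\Lambda\le u/4$ and $\operatorname{Var}_\theta\log\Lambda\le u$.*

*Proof.* It suffices to treat one coordinate $Y=a+\xi$ with $a\ge0$. Let $r=E\tanh(aY)$. Conditioning on $|Y|$ shows that $r=E\tanh^2(aY)$. Since $\tanh$ is odd and 1-Lipschitz, $r\le E\tanh(a\xi)+a^2=a^2$. Gaussian integration by parts yields
$$\frac{d}{da}\Big(E\log\cosh(a^2+a\xi)-\frac{a^2}2\Big)=2ar+a(1-r)-a=ar\le a^3.$$
Finally, the Gaussian Poincaré inequality gives $\operatorname{Var}\log\cosh(aY)\le a^2r\le a^4$. □

The next lemma underlies all our lower bounds. It says that a filter of low degree can be accurate only if its linear coefficients are large enough.

**Lemma 2.3.** *Let $T$ have degree at most $d\ge1$, let $\theta\in\Theta_\beta(Q)$, and let $J\subset\mathbb N$ be finite. Then*
$$E_\theta\Big(\sum_{i\in J}|\phi_i\theta_i|-\sum_{i\in J}|g_im_i|\Big)_+^2\le d^2R^*_{\beta,Q}(T).$$

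*Proof.* Assume that $R=R^*_{\beta,Q}(T)$ is finite. Choose $e_i=\pm1$ with $e_i\phi_i\theta_i=|\phi_i\theta_i|$. For $t\in[-1,1]$, draw independent signs $s_i$ with mean $te_i$ for $i\in J$ and mean zero otherwise. Generate $X$ from the signal $(s_i\theta_i)$, which lies in $\Theta_\beta(Q)$.

Then $|X|$ is independent of $s$ and has the same law as under $P_\theta$. Given $|X|$, the $\sigma_i$ are independent, with mean $te_im_i$ for $i\in J$ and zero otherwise. Their conditional law has a bounded density with respect to uniform signs, so (5) can be integrated term by term. Hence the conditional expectation of $\sum\phi_is_i\theta_i-T$ given $|X|$ is
$$\Delta(t)=t\sum_{i\in J}|\phi_i\theta_i|-\sum_{\alpha\subset J,\ |\alpha|\le d}t^{|\alpha|}g_\alpha\prod_{i\in\alpha}e_im_i.$$
By Jensen's inequality, $E_\theta\Delta^2(t)\le R$ on $[-1,1]$. By interpolation, the coefficients of $\Delta$ are therefore square integrable.

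Bernstein's inequality states that $|p'(0)|\le d\max_{[-1,1]}|p|$ for polynomials of degree at most $d$. Applied to $p(t)=E_\theta[\Delta(t)\Delta'(0)]$, it gives $E_\theta\Delta'(0)^2\le d^2R$. It remains to note that $\Delta'(0)\ge\sum_J|\phi_i\theta_i|-\sum_J|g_im_i|$. □

*Remark 2.3.* For even $d$, the same argument applied to the odd part of $\Delta$ replaces $d$ by $d-1$. So it is enough to construct filters of odd degree.

## 3. Adaptive filtering with bounded degree

We express adaptation by a condition on the risk at the zero signal:
$$R_0(T)\le\epsilon^{2-\nu-o(1)}.\tag{7}$$
If $T$ attains the minimax rate on $\Theta_\gamma(Q)$ up to logarithms, then (7) holds with $\nu=1/\gamma$. If $T$ attains on each $\Theta_\gamma(Q)$ some polynomial rate whose exponent tends to 2 as $\gamma\to\infty$, then (7) holds with $\nu=0$. For $0\le\nu<\kappa$, define
$$\rho_\epsilon=\epsilon\big(4(\kappa-\nu)\lambda\big)^{1/4}.\tag{8}$$

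**Theorem 3.1.** *Let $\beta>1/2$ and $Q>0$, and let $T$ have degree at most $d\ge1$, where $d$ may depend on $\epsilon$.*

*(i) If (7) holds with $0\le\nu<\kappa$, then $R^*_{\beta,Q}(T)\ge(1+o(1))\,d^{-2}\omega^2(\rho_\epsilon)$.*

*(ii) If $R_0(T)\le\epsilon^2N$ with $N\ge\epsilon^{-\kappa}$, then $R^*_{\beta,Q}(T)\ge c\,d^{-2}N^{1-2\beta}$ for small $\epsilon$, where $c$ depends only on $\beta$, $Q$ and $(\phi_i)$.*

*Remark 3.1.* Suppose that $T$ attains the minimax rates, up to factors $\epsilon^{-o(1)}$, for just two smoothness levels $\beta<\gamma$. By (ii), its degree is at least $\epsilon^{-\delta+o(1)}$, where
$$\delta=(\beta-1/2)\big(1/\beta-\max(1/\gamma,\kappa)\big)>0.$$

*Proof.* Take a finitely supported $\theta\in\Theta_\beta(Q)$ with $\Phi=\sum|\phi_i\theta_i|>0$, and let $u=\sum a_i^4$. The variable $G=(\sum g_i^2)^{1/2}$ is a function of $|X|$, and $E_0G^2\le R_0(T)$ by Parseval's identity. By Lemma 2.2 and Chebyshev's inequality, for $x,y>0$,
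$$P_\theta\{G>y\}\le P_\theta\{\log\Lambda>u/4+x\}+e^{u/4+x}P_0\{G>y\}\le\frac u{x^2}+e^{u/4+x}\frac{R_0(T)}{y^2}.$$
The same lemma gives $P_\theta\{\|m\|>\|a\|/\eta\}\le\eta^2$ for $0<\eta<1$. Take $y=\eta^2\Phi/\|a\|$. Outside the two exceptional events, $\sum|g_im_i|\le\eta\Phi$. Thus Lemma 2.3 implies
$$d^2R^*_{\beta,Q}(T)\ge(1-\eta)^2\Phi^2\Big(1-\eta^2-\frac u{x^2}-e^{u/4+x}\frac{R_0(T)\|\theta\|^2}{\eta^4\epsilon^2\Phi^2}\Big).\tag{9}$$

To prove (i), truncate a near maximizer in (6) and multiply it by $1-\eta$. This produces $\theta$ with
$$\Phi\ge(1-\eta)^2\omega(\rho_\epsilon),\qquad u/4\le(1-\eta)(\kappa-\nu)\lambda.$$
By Lemma 2.1, $\|\theta\|^2/\Phi^2\le C\rho_\epsilon^\kappa=\epsilon^{\kappa+o(1)}$. With $x=\eta(\kappa-\nu)\lambda/2$ we have $u/x^2\to0$, and the last term in the brackets in (9) is at most $\epsilon^{\eta(\kappa-\nu)/2-o(1)}$. Let $\epsilon\to0$ and then $\eta\to0$.

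To prove (ii), let $M=\lceil kN\rceil$ with a constant $k\ge1$. Take $\theta_i=\min(1,\sqrt Q)M^{-\beta-1/2}$ for $i\le M$ and zero otherwise. Then $u\le1$, $\Phi\ge cM^{1/2-\beta}$ and $\|\theta\|^2/\Phi^2\le C/M$. For $\eta=1/2$ and $x=2$, the expression in brackets in (9) is at least $1/2-C/k$. Choose $k$ large. □

We now construct a filter attaining (i). It keeps all frequencies up to the highest range in which the periodogram detects a signal. Above that range it applies a polynomial correction with no linear term, which adds almost nothing to the risk at zero.

Fix an odd $d$ and $\nu\in[0,4/3)$. Let $L$ be the largest power of 2 not exceeding $\lambda^{1/10}$. The letter $K$ will always denote a power of 2. Let $K_0$ be the smallest one with $K_0\ge\lambda^{13}\epsilon^{-\nu}$, and $K_1$ the largest one with $K_1\le\epsilon^{-2}$.

For $K_0/L<K\le K_1$, cut the *block* of integers $D_K=(K/2,K]$ into $L$ equal intervals. Order each interval by the values of $|\phi_i|$ and cut it into $L$ equal consecutive groups, called *cells*. A cell of $D_K$ has $K/(2L^2)\ge\lambda^{12}$ elements. For a cell $I$, set
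$$\bar\phi_I=\max_{i\in I}|\phi_i|,\qquad\bar\theta_I=\Big(\frac1{|I|}\sum_{i\in I}\theta_i^2\Big)^{1/2},\qquad Z_I=\frac1{\sqrt{|I|}}\sum_{i\in I}(Y_i^2-1),\qquad\mu_I=E_\theta Z_I.$$
We regard $\bar\phi$ and $\bar\theta$ also as sequences that are constant on cells.

For $K_0<K\le K_1$, the *window* $W_K=(K/L,K]$ is a union of at most $L^3$ cells. Let $Z^K$ and $\mu^K$ be the vectors of the corresponding $Z_I$ and $\mu_I$. Observe that
$$\epsilon^4\|\mu^K\|^2=\sum_{i\in W_K}\bar\theta_i^4.\tag{10}$$
Let $\hat K$ be the largest $K\in(K_0,K_1]$ such that
$$\|Z^K\|>z_K:=2\sqrt{\log(K\epsilon^\nu)}+2\lambda^{1/5},$$
and let $\hat K=K_0$ if there is none. Next, put
$$S_K=\sum_{i\in D_K}\phi_iX_i,\qquad h_K=\epsilon K^{3/4}\lambda^{1/8},\qquad B_K=h_K+\epsilon\sum_{I\subset D_K}\bar\phi_I|I|^{3/4}\sqrt{(Z_I)_+}.$$
Let $q$ be the polynomial equal to $d^{-1}\sin(d\arcsin x)$ on $[-1,1]$. It is a multiple of the Chebyshev polynomial of degree $d$. It is odd, $q'(0)=1$, and $|q|\le1/d$ on $[-1,1]$. Our filter is
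$$T_{d,\nu}=\sum_{i\le\hat K}\phi_iX_i+\sum_{\hat K<K\le K_1}\Psi_K,\qquad\Psi_K=S_K-B_K\,q(S_K/B_K).\tag{11}$$
Since $\hat K$ and $B_K$ are functions of $|X|$, it has degree at most $d$. It does not depend on $\beta$ or $Q$. For $d=1$ all the $\Psi_K$ vanish.

**Lemma 3.1.** *For small $\epsilon$, all $\theta\in\ell_2$, all $K\in(K_0,K_1]$ and $0\le x\le\lambda^2$,*
$$P_\theta\big\{\|Z^K-\mu^K\|>2\sqrt x+\lambda^{1/5}+\|\mu^K\|/\lambda\big\}\le2e^{-x}.$$

*Proof.* Let $k\le\lambda^{3/10}$ be the number of cells in $W_K$. Write $Z^K-\mu^K=U+V$, where
$$U_I=|I|^{-1/2}\sum_{i\in I}(\xi_i^2-1),\qquad V_I=2|I|^{-1/2}\sum_{i\in I}a_i\xi_i.$$
The unit sphere of $\mathbb R^k$ has a $1/\lambda$-net with at most $(3\lambda)^k$ points. Apply (4) to the scalar product of $U$ with each of them, at the level $y=x+k\log(3\lambda)$. With probability at least $1-e^{-x}$,
$$\|U\|\le\frac{2\sqrt y+2y\lambda^{-6}}{1-1/\lambda}\le2\sqrt x+\tfrac12\lambda^{1/5}.$$
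The $V_I$ are independent centered normal variables with variances $4\mu_I|I|^{-1/2}\le4\lambda^{-6}\|\mu^K\|$. By (4), a $\chi^2_k$ variable exceeds $4\lambda^2$ with probability at most $e^{-\lambda^2}$. Outside an event of that probability, $\|V\|\le4\lambda^{-2}\|\mu^K\|^{1/2}\le\|\mu^K\|/\lambda+1$. □

**Theorem 3.2.** *Fix an odd $d$ and $\nu\in[0,4/3)$. Then $R_0(T_{d,\nu})=O(\lambda^{15}\epsilon^{2-\nu})$. For every $Q>0$ and every $\beta>1/2$ with $\kappa>\nu$,*
$$R^*_{\beta,Q}(T_{d,\nu})=(1+o(1))\,d^{-2}\omega^2_{\beta,Q}(\rho_\epsilon).$$

*Remark 3.2.* For $\nu=0$ the theorem covers all $\beta>1/2$. If $|\phi_i|=1$, the risk is then asymptotic to
$$\frac1{d^2}\,c_\beta^{\frac{6\beta}{4\beta+1}}\Big(\frac{(4\beta+1)Q}3\Big)^{\frac3{4\beta+1}}\Big(\frac{8\epsilon^4\log(1/\epsilon)}{2\beta-1}\Big)^{\frac{2\beta-1}{4\beta+1}}.$$
By Theorem 3.1, a filter of degree at most $d$ that improves the constant on even one ellipsoid violates (7) with $\nu=0$. Along a sequence $\epsilon\to0$, it then loses a power of $\epsilon$ to $T_{d,0}$ on every sufficiently smooth ellipsoid.

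*Proof.* In view of Theorem 3.1, only upper bounds are needed. Constants may now depend on $d$, and all estimates are uniform in $\theta\in\Theta_\beta(Q)$. Write $\rho=\rho_\epsilon$, $\omega=\omega(\rho)$ and $M=\rho^{-\kappa}=\epsilon^{-\kappa+o(1)}$, and recall that $\omega\asymp M^{3/4}\rho$. Put $\Phi_K=\sum_{i\in D_K}\phi_i\theta_i$ and $\zeta_K=S_K-\Phi_K$. The error of (11) is $\Gamma_1+\Gamma_2$, where
$$\Gamma_1=\epsilon\sum_{i\le\hat K}\phi_i\xi_i,\qquad\Gamma_2=\sum_{\hat K<K\le K_1}(\Psi_K-\Phi_K)-\sum_{i>K_1}\phi_i\theta_i.$$
There are at most $3\lambda$ values of $K$. Since $x-q(x)$ is divisible by $x^3$,
$$|\Psi_K|\le C\frac{|S_K|^3}{B_K^2}\Big(1+\frac{|S_K|}{B_K}\Big)^d,\qquad B_K\ge h_K.\tag{12}$$

*Step 1: the noise term and the risk at zero.* With probability at least $1-C\lambda e^{-\lambda^2}$, we have $|\sum_{i\le K}\phi_i\xi_i|\le2A\lambda\sqrt K$ for all $K\le K_1$. Using the Cauchy–Schwarz inequality on the complement, we get $E_\theta\Gamma_1^2\le C\epsilon^2\lambda^2E_\theta\hat K$.

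If $\|\mu^K\|\le1$, Lemma 3.1 with $x=\log(K\epsilon^\nu)$ gives $P_\theta\{\|Z^K\|>z_K\}\le2\epsilon^{-\nu}/K$. In particular,
$$E_0\hat K\le K_0+6\lambda\epsilon^{-\nu}.$$
By (12), $E_0\Psi_K^2\le C\epsilon^6K^3/h_K^4\le C\epsilon^2$, so $E_0\Gamma_2^2\le C\lambda^2\epsilon^2$. This proves the first assertion.

For general $\theta\in\Theta_\beta(Q)$,
$$\|\mu^K\|\le\sum_{I\subset W_K}\mu_I\le Q\epsilon^{-2}(K/L^3)^{-1/2}(K/L)^{-2\beta}.$$
This is at most 1 for all $K$ beyond a threshold of size $\epsilon^{-\kappa+o(1)}$. Hence $E_\theta\hat K\le\epsilon^{-\kappa+o(1)}$ and $E_\theta\Gamma_1^2\le\epsilon^{2-\kappa+o(1)}=o(\omega^2)$.

*Step 2: exceptional events.* Let $K_*$ be the power of 2 in $[M\sqrt L,2M\sqrt L)$. For small $\epsilon$ we have $K_0<K_*\le K_1$. By (3), and because $L^{3/8}\lambda^{1/8}=o(\lambda^{1/4})$,
$$\sum_{i>K_*}|\phi_i\theta_i|=o(\omega),\qquad\sum_{K\le K_*}h_K=o(\omega).\tag{13}$$
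Define
$$b_K=\sum_{i\in D_K}\bar\phi_i\bar\theta_i=\epsilon\sum_{I\subset D_K}\bar\phi_I|I|^{3/4}\sqrt{\mu_I}.$$
Hölder's inequality and the bound $|\sqrt{z_+}-\sqrt\mu|\le|z-\mu|^{1/2}$ give
$$|\Phi_K|\le b_K\le A\epsilon K^{3/4}\|\mu^K\|^{1/2},\qquad|B_K-h_K-b_K|\le A\epsilon K^{3/4}\|Z^K-\mu^K\|^{1/2}.\tag{14}$$

For $x\le\lambda^2$, let $\Omega(x)$ be the event that, for all $K\in(K_0,K_1]$,
$$\|Z^K-\mu^K\|\le2\sqrt x+\lambda^{1/5}+\|\mu^K\|/\lambda,\qquad|\zeta_K|\le A\epsilon\lambda\sqrt K.$$
Its complement has probability at most $C\lambda e^{-x}$. On $\Omega(x)$ we have $|\zeta_K|\le h_K/2$ and $|\zeta_K|^3/h_K^2\le C\epsilon\lambda^3$.

By (12), $E_\theta\Gamma_2^4\le\epsilon^{-C}$. So the complement of $\Omega(\lambda^2)$ contributes $o(\omega^2)$ to $E_\theta\Gamma_2^2$.

On $\Omega(\lambda^2)$, every $K>\hat K$ has $\|Z^K\|\le z_K\le3\sqrt\lambda$, and hence $\|\mu^K\|\le3\lambda$. By (14), $|\Phi_K|+|\zeta_K|\le\lambda h_K$. Then (12) gives $|\Psi_K|\le C\lambda^d(\lambda^2|\Phi_K|+\epsilon\lambda^3)$, and (13) gives $|\Gamma_2|\le C\lambda^{d+3}\omega$. Therefore $\Omega(\lambda^2)\setminus\Omega(\lambda^{2/5})$ contributes at most $C\lambda^{2d+7}e^{-\lambda^{2/5}}\omega^2=o(\omega^2)$.

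*Step 3: the main term.* It remains to show that $|\Gamma_2|\le(1+o(1))\omega/d$ on $\Omega(\lambda^{2/5})$. On this event, for $K>\hat K$,
$$\|Z^K-\mu^K\|\le4\lambda^{1/5},\qquad\|\mu^K\|\le z_K+4\lambda^{1/5}.\tag{15}$$
By (14), $b_K+h_K/2\le B_K\le b_K+2h_K$, and so $|S_K|\le B_K$.

For $K>\max(\hat K,K_*)$, inequality (12) now yields $|\Psi_K|\le C|\Phi_K|+C\epsilon\lambda^3$. By (13), these blocks and the indices $i>K_1$ contribute $o(\omega)$ to $\Gamma_2$. For $\hat K<K\le K_*$ we use the bound on $q$:
$$|\Psi_K-\Phi_K|=|\zeta_K-B_Kq(S_K/B_K)|\le b_K/d+3h_K.$$
In view of (13), it is enough to prove that, when $\hat K<K_*$,
$$\sum_{\hat K<K\le K_*}b_K\le(1+o(1))\omega.\tag{16}$$

By (14) and (15), the terms with $K\le K_*/L$ add up to at most $C(K_*/L)^{3/4}\rho=o(\omega)$. The other blocks lie in $W=W_{K_*}$. Since $z_{K_*}^2\sim4(\kappa-\nu)\lambda$, relations (10) and (15) give the first of the inequalities
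$$\sum_{i\in W}\bar\theta_i^4\le(1+o(1))\rho^4,\qquad\sum_{i\in W}i^{2\beta}\bar\theta_i^2\le(1+1/L)^{2\beta}Q.$$
The second holds because the ratio of two indices in a cell is at most $1+1/L$. By (6) and homogeneity, $\sum_W|\phi_i|\bar\theta_i\le(1+o(1))\omega$.

Finally, each interval was ordered by $|\phi_i|$, so the oscillations of $|\phi_i|$ over its $L$ cells add up to at most $A$. Thus $\sum_W(\bar\phi_i-|\phi_i|)^{4/3}\le A^{4/3}K_*/L$, and by Hölder's inequality
$$\sum_{i\in W}(\bar\phi_i-|\phi_i|)\bar\theta_i\le C(K_*/L)^{3/4}\rho=o(\omega).$$
This proves (16) and the theorem. □

## 4. Filters that mimic the oracle

For $b>1/2$, let $\pi_b$ be the law under which the $\theta_i$ are independent $\mathcal N(0,i^{-2b})$, and let $R_{\pi_b}(T)=\int R_\theta(T)\,d\pi_b(\theta)$. The oracle Wiener filter is
$$\tilde f_b=\sum_i\phi_iw_i(b)X_i,\qquad w_i(b)=\frac1{1+\epsilon^2i^{2b}}.$$
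Under (2), its Bayes risk $\epsilon^2\sum\phi_i^2w_i(b)$ is of order $\epsilon^{2-1/b}$. We say that $T$ *mimics the oracle* if $R_{\pi_b}(T)=O(\epsilon^{2-1/b})$ for every $b>1/2$.

Babenko and Belitser (2011) use the filter $\tilde f_{\hat b}$, where $\hat b$ minimizes
$$F(b)=\sum_i\big(-\log(1-w_i(b))-w_i(b)Y_i^2\big)$$
over a finite grid. We take the grid $\mathcal S_\epsilon=\{1/2+1/\lambda+k/\lambda^2:\ k=0,\dots,\lfloor\lambda^3\rfloor-1\}$ of their Remark 3.4. Their Theorem 3.1, applied to the weights $\phi_i/A$, gives
$$R_{\pi_b}(\tilde f_{\hat b})\le(4+o(1))R_{\pi_b}(\tilde f_b)\qquad\text{for every }b>1/2.$$
So this filter mimics the oracle, and it has degree one. The next theorem shows that these two properties already exclude the rate of Section 3.

**Theorem 4.1.** *Let $\beta>1/2$, $Q>0$ and $b>\beta+1/2$. Suppose that $T$ has degree at most $d\ge1$ and that $R_{\pi_b}(T)\le\epsilon^2N$ with $N\ge\epsilon^{-1/b}$. Then, for small $\epsilon$,*
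$$R^*_{\beta,Q}(T)\ge c\,d^{-2}N^{2-2b},$$
*where $c$ depends only on $\beta$, $Q$, $b$ and $(\phi_i)$. In particular, if $T$ mimics the oracle and $d=\epsilon^{-o(1)}$, then*
$$R^*_{\beta,Q}(T)\ge\epsilon^{\frac{4\beta-2}{2\beta+1}+o(1)}.$$

*Proof.* Let $E$ refer to the joint law of $\theta\sim\pi_b$ and $X$. Since $\sum i^{2\beta-2b}<\infty$, a sufficiently distant tail of $\sum i^{2\beta}\theta_i^2$ is below $Q/2$ with positive probability. So is the independent initial part. Hence $p=\pi_b(\Theta_\beta(Q))>0$.

By (2), there is a constant $k_1$ such that $J=(M,k_1M]$ satisfies $\sum_J|\phi_i|\ge M$ for all large $M$. Take $M=k_2N$, with $k_2\ge1$ to be chosen. Until then, no constant depends on $k_2$. The variable $V=\sum_J|\phi_i\theta_i|$ satisfies $EV\ge cM^{1-b}$ and $\operatorname{Var}V\le CM^{1-2b}$. Therefore, for small $\epsilon$,
$$E\big[V\,\mathbf 1\{\theta\in\Theta_\beta(Q)\}\big]\ge pEV-\sqrt{\operatorname{Var}V}\ge cM^{1-b}.$$

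The marginal law of $X$ is absolutely continuous with respect to $P_0$, and under it the signs are independent and uniform given $|X|$. As $\tilde f_b$ is the posterior mean, Parseval's identity gives
$$\epsilon^2N\ge E(T-\tilde f_b)^2\ge E\sum_i\big(g_i-\phi_iw_i(b)|X_i|\big)^2.$$
Moreover, $E\sum_J\phi_i^2w_i^2(b)X_i^2\le A^2\sum_Ji^{-2b}\le CN^{1-2b}\le C\epsilon^2N$. Thus $E\sum_Jg_i^2\le C\epsilon^2N$. Lemma 2.2 gives $E\sum_Jm_i^2\le C\epsilon^{-2}M^{1-2b}$, and so
$$E\sum_{i\in J}|g_im_i|\le Ck_2^{-1/2}M^{1-b}.$$

By Lemma 2.3, $E_\theta(V-\sum_J|g_im_i|)\le d\,R^*_{\beta,Q}(T)^{1/2}$ for each $\theta\in\Theta_\beta(Q)$. Integrating over this ellipsoid with respect to $\pi_b$, we obtain
$$d\,R^*_{\beta,Q}(T)^{1/2}\ge(c-Ck_2^{-1/2})M^{1-b}.$$
A large $k_2$ proves the first assertion. For the second, take $N=C\epsilon^{-1/b}$, so that $N^{2-2b}\asymp\epsilon^{2-2/b}$, and let $b$ decrease to $\beta+1/2$. □

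The exponent in Theorem 4.1 is sharp.

**Theorem 4.2.** *For all $\beta>1/2$ and $Q>0$,*
$$R^*_{\beta,Q}(\tilde f_{\hat b})=O\big(\epsilon^{\frac{4\beta-2}{2\beta+1}}\big).$$

*Proof.* Let $\theta\in\Theta_\beta(Q)$ and $N=\epsilon^{-2/(2\beta+1)}$. Writing $w_i=w_i(b)$, define
$$H(b)=\sum_i\big(-\log(1-w_i)-w_i\big)+\sum_i(1-w_i)a_i^2\ \ge\ \frac12\sum_iw_i^2+\sum_i(1-w_i)^2a_i^2.$$
Up to a term that does not depend on $b$,
$$F(b)=H(b)-\sum_iw_i(\xi_i^2-1)+2\sum_i(1-w_i)a_i\xi_i.$$
Let $x\ge N$. By (4) and the normal tail bound, with probability at least $1-6\lambda^3e^{-x}$ we have, for all $b\in\mathcal S_\epsilon$,
$$\Big|\sum w_i(\xi_i^2-1)\Big|+2\Big|\sum(1-w_i)a_i\xi_i\Big|\le4\sqrt{xH(b)}+2x\le\frac{H(b)}2+10x$$
and $|\sum\phi_iw_i\xi_i|\le2A\sqrt{xH(b)}$. On this event, $H(\hat b)\le3H(b)+40x$ for every $b\in\mathcal S_\epsilon$.

Choose $b\in\mathcal S_\epsilon$ within $1/\lambda$ of $\beta+1/2$, so that $n=\epsilon^{-1/b}\asymp N$. Since $1-w_i\le\min(1,(i/n)^{2b})\le(i/n)^{2\beta}$,
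$$H(b)\le n\int_0^\infty\log(1+y^{-2b})\,dy+Q\epsilon^{-2}n^{-2\beta}\le CN.$$
Hence $H(\hat b)\le Cx$. Split the bias at $N$ and use (3) together with $N^{1/2-\beta}=\epsilon N$. On the same event,
$$|\tilde f_{\hat b}-f(t_0)|\le2A\epsilon\sqrt{xH(\hat b)}+A\epsilon\sqrt{NH(\hat b)}+C\epsilon N\le C\epsilon x.$$
Integrating this tail bound over $x\ge N$ gives $R_\theta(\tilde f_{\hat b})\le C\epsilon^2N^2$, as required. □

*Remark 4.1.* The restriction on the degree in Theorem 4.1 cannot be removed. Among the powers of 2 in $[\lambda^3,\epsilon^{-2}]$, let $\tilde K$ be the largest with $|S_K|>\epsilon\lambda\sqrt K$ or $\sum_{K/2<i\le K}X_i^2>2\epsilon^2K$, and the smallest if there is none. Consider the estimator $\sum_{i\le\tilde K}\phi_iX_i$. By (4) and the normal tail bound, the following statements hold outside events of probability $O(e^{-c\lambda^2})$, which are negligible for the risks.

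Under $\pi_b$, the cutoff $\tilde K$ is within a constant factor of $\epsilon^{-1/b}$. It thus takes a bounded number of values, each with Bayes risk $O(\epsilon^{2-1/b})$. Under $\theta\in\Theta_\beta(Q)$, we have $\tilde K\le\epsilon^{-1/\beta}$, and each omitted block satisfies $|\Phi_K|\le\min(2\epsilon\lambda\sqrt K,CK^{1/2-\beta})$. So this estimator mimics the oracle and has maximal risk $O(\lambda^2\epsilon^{2-1/\beta})$. It escapes our lower bounds because its cutoff depends on the signs of the observations.

## References

1. J. Arbel, G. Gayraud and J. Rousseau, *Bayesian optimal adaptive estimation using a sieve prior*, Scand. J. Statist. **40** (2013), 549–570.
2. A. Babenko and E. Belitser, *Oracle Wiener filtering of a Gaussian signal*, Theory Stoch. Process. **17 (33)** (2011), no. 2, 16–24.
3. L. D. Brown and M. G. Low, *A constrained risk inequality with applications to nonparametric functional estimation*, Ann. Statist. **24** (1996), 2524–2535.
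4. T. T. Cai, M. G. Low and L. H. Zhao, *Trade-offs between global and local risks in nonparametric function estimation*, Bernoulli **13** (2007), 1–19.
5. D. L. Donoho and R. C. Liu, *Geometrizing rates of convergence, III*, Ann. Statist. **19** (1991), 668–701.
6. S. Efromovich and M. G. Low, *On optimal adaptive estimation of a quadratic functional*, Ann. Statist. **24** (1996), 1106–1125.
7. M. Hoffmann, J. Rousseau and J. Schmidt-Hieber, *On adaptive posterior concentration rates*, Ann. Statist. **43** (2015), 2259–2295.
8. Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing under Gaussian Models*, Springer, New York, 2003.
9. B. T. Knapik, B. T. Szabó, A. W. van der Vaart and J. H. van Zanten, *Bayes procedures for adaptive inference in inverse problems for the white noise model*, Probab. Theory Related Fields **164** (2016), 771–813; arXiv:1209.3628.
10. B. Laurent and P. Massart, *Adaptive estimation of a quadratic functional by model selection*, Ann. Statist. **28** (2000), 1302–1338.
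11. O. V. Lepski, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl. **35** (1990), 454–466.
12. X. Li and L. H. Zhao, *Bayesian nonparametric point estimation under a conjugate prior*, Statist. Probab. Lett. **58** (2002), 23–30.
13. N. Nisan and M. Szegedy, *On the degree of Boolean functions as real polynomials*, Comput. Complexity **4** (1994), 301–313.
14. B. Szabó, *On Bayesian based adaptive confidence sets for linear functionals*, in: Bayesian Statistics from Methods to Models and Applications, Springer, 2015.
15. A. B. Tsybakov, *Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes*, Ann. Statist. **26** (1998), 2420–2469.
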